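# Newton's method for random sections on projective space: a starting point at the cost of polylogarithmically many Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\xi$ be the section of $\mathcal O(d)^{\oplus n}$ over $\mathbb P^n(\mathbb C)$ given by $n$ independent Kostlan forms of a common degree $d$, where $n$ is large and $2\le d\le 2^n$. For $n^{-c}\le\eta\le1/2$, we construct a randomized algorithm that finds, with probability at least $1-\eta$, a point satisfying the Kantorovich criterion of Li and Wang for Newton's method on sections. Its arithmetic cost is that of $(\log n/\eta)^{O(1)}$ Newton steps. In particular, an approximate zero of such a system with $N$ coefficients is found in $N(\log n)^{O(1)}$ operations with probability tending to one. The published bounds for Smale's 17th problem use a number of steps that is at least a power of $n$. Those bounds hold in expectation and allow unequal degrees, whereas ours holds with high probability and for equal degrees.

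*Keywords:* Newton's method; Section; Approximate singular point; Smale's 17th problem; Gaussian polynomial system

## 1. Introduction

Kantorovich's theorem and Smale's $\alpha$-theory [18] certify that Newton's method converges quadratically from a given point. They were carried over to Riemannian manifolds by Ferreira and Svaiter [11] and by Dedieu, Priouret and Malajovich [10], and to sections of vector bundles by Li and Wang [15]. None of these criteria says how to find a point that satisfies it. The question is how much more this costs than a single Newton step.

The standard test case is Smale's 17th problem [19]. It concerns $n$ Gaussian forms in $n+1$ complex variables, that is, a random section of a bundle of rank $n$ over $\mathbb P^n$. Let $N$ be the number of coefficients and $d$ the largest degree. The randomized continuation method of Beltrán and Pardo [3] takes $O(d^{3/2}nN)$ steps on average, and this was lowered to $O(d^{3/2}nN^{1/2})$ in [1]. Deterministic algorithms were developed in [6,13]. Lairez [14] obtained a number of steps polynomial in $n$ and $d$, which gives the total cost $N^{1+o(1)}$ when both $n$ and $d$ tend to infinity. Cucker, Ergür and Tonelli-Cueto [9] obtained $O(n^3d^2\log(nd))$ steps. For fixed $d$, all these bounds exceed the cost of a Newton step by a power of $N$.

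The purpose of this paper is to show that, for equal degrees $2\le d\le2^n$ and with high probability, the cost of polylogarithmically many Newton steps suffices (Theorem 6.1). For dense input, the total cost is then within a polylogarithmic factor of the cost of reading the system, even for quadrics.

The algorithm follows no homotopy. Its first part solves all but polylogarithmically many equations by steps of geometrically decreasing length. During this part the remaining equations are made small while almost nothing is learned about their gradients. The second part solves the remaining equations one at a time by random walks on the zero set of those already solved. We have no polynomial bound for the condition numbers along these walks. Their cost is controlled instead by the *logarithm* of a Jacobian determinant, for which we prove a uniform upper bound.

Several ingredients have earlier sources. Descent by mutually orthogonal steps in a Gaussian landscape is due to Subag [20]. Montanari and Subag [16] applied Hessian descent to underdetermined real systems, and theirs is the work closest to our first part. We also use Levenberg–Marquardt corrections, Brauer's diagonalization of forms [4], a first moment estimate of Kac–Rice type, a finite version of Brody's reparametrization argument [5], and the probabilistic reading of Jensen's formula (cf. [8]).

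Section 2 contains definitions and preliminaries. Sections 3 and 4 treat the first part of the algorithm and the Jacobian bound, and Section 5 treats the walks. The main theorem and its application to Smale's problem are in Section 6.

## 2. Notions and preliminaries

Throughout, $n$ is sufficiently large, $2\le d\le 2^n$, and $C,c$ are positive absolute constants that may change from line to line. A standard Gaussian vector in a Hermitian space has density proportional to $e^{-|z|^2}$.

Let $\mathcal H_d$ be the space of forms of degree $d$ on $\mathbb C^{n+1}$ with the Weyl norm $\|\cdot\|$. Let $F=(F_1,\dots,F_n)$ have independent standard Gaussian components in $\mathcal H_d$, which we call *rows*. Thus $\mathbb E F_i(x)\overline{F_i(y)}=\langle x,y\rangle^d$. The system $F$ is a section $\xi$ of $\mathcal O(d)^{\oplus n}$, equipped with its usual metric and its Chern connection $\mathrm D$. For a unit vector $x$ we use the chart
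$$z\mapsto [x+z/\sqrt d],\qquad z\in x^\perp,$$
in which $\xi$ is represented by $F(x+z/\sqrt d)$. The Fubini–Study metric is scaled so that these charts are isometric at $0$. Newton's method is
$$p_{i+1}=\exp_{p_i}\big(-\mathrm D\xi(p_i)^{-1}\xi(p_i)\big).$$

**Definition 2.1.** Let $\hat K$ be the supremum of the norm of the second covariant derivative of $\xi$. A point $p_0$ is a *Kantorovich point* if $\mathrm D\xi(p_0)$ is invertible and
$$\hat K\,\|\mathrm D\xi(p_0)^{-1}\|\,\beta\le\tfrac14,\qquad\text{where }\beta=\|\mathrm D\xi(p_0)^{-1}\xi(p_0)\|.$$

By [15, Corollary 5.1], Newton's method from such a point converges to a singular point $p^*$, that is, a zero of $\xi$, and $\operatorname{dist}(p_i,p^*)\le 2\beta\,(1/2)^{2^i-1}$.

Arithmetic operations, comparisons, roots, logarithms and Gaussian draws have unit cost. The system is accessed only through a division-free straight-line program of length $\mathcal L$ that computes $F$ and its Jacobian matrix $F'$. We run this program on numbers and on truncated power series. A Newton step costs $O(\mathcal L+n^3)$.

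In a chart, every $\mu\in\mathcal H_d$ satisfies $|\mu(z)|\le e^{|z|^2/2}\|\mu\|$. Cauchy's estimates give
$$\|\mu'(z)\|+\|\mu''(z)\|\le C\|\mu\|\qquad(|z|\le1).\tag{2.1}$$

**Lemma 2.1.** *With probability at least $1-e^{-n}$, we have $\hat K\le n^2$ and*
$$\text{in every chart, the derivatives of }F\text{ of orders }0\text{ to }3\text{ have norm at most }n^2\text{ on }|z|\le1.\tag{2.2}$$

**Proof.** By Kellogg's inequality, the maximum of $|F|$ on the unit sphere is at most twice its maximum on a $1/(2d)$-net, which can be chosen with at most $(5d)^{2n+2}$ points. Since $\mathbb Ee^{|F(x)|^2/2}=2^n$ and $d\le2^n$, the maximum is at most $Cn$ with the stated probability. Cauchy's estimates give the assertions, because the curvature of $\mathrm D$ is bounded in the scaled metric. □

**Lemma 2.2.** *There is a constant $b\ge5$ with the following property. Put $m_0=\lceil\log^bn\rceil$, and let $G$ be a standard Gaussian matrix with $n+1$ columns and $\nu\le n-m_0$ rows. With probability at least $1-n^{-5}$, its singular values lie in $[1/n,n]$, and for all integers $m_0\le m\le n$:*

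(i) *$G$ has norm at most $Cm/\sqrt n$ on some subspace of dimension $m$;*

(ii) *$\operatorname{tr}(GG^*+\lambda^2)^{-1}\le m/\lambda^2+2n/m$ for all $\lambda>0$.*

*Moreover, with $\Theta=\mathbb E\det GG^*$,*
$$\mathbb E(\det GG^*)^{-4}\le n^C\Theta^{-4},\qquad \mathbb E\det(n^{-1}+GG^*)^4\le n^C\Theta^4.\tag{2.3}$$

**Proof.** For a square complex Gaussian matrix of order $n+1$, the $m$-th smallest singular value is at most $Cm/\sqrt n$ for all $m\ge m_0$, outside an event of superpolynomially small probability. This follows from the local Marchenko–Pastur law at the hard edge [7]; see also [21]. Completing $G$ to a square matrix gives (i).

Assertion (ii) is trivial for $m\ge\nu$. Otherwise, delete $m$ rows to obtain $G_1$. Then $\operatorname{tr}(G_1G_1^*)^{-1}$ is the sum of the inverse squared distances from each row to the span of the others. Each squared distance is a gamma variable of parameter at least $m$, so it exceeds $m/2$ with probability at least $1-e^{-m/8}$. Interlacing gives (ii). The same argument without deleting rows bounds the smallest singular value, and the bound on the largest is standard.

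The determinant $\det GG^*$ is a product of independent gamma variables of parameters $n+2-\nu,\dots,n+1$. For parameter $i$, the moments of orders $\pm4$ are $i^{\pm4}(1+O(1/i))$. This proves the first bound in (2.3). It also shows that a principal minor of $GG^*$ of order $\nu-j$ has $L^4$ norm at most $n^C\Theta$. Expand $\det(n^{-1}+GG^*)$ in principal minors and use $\sum_j\binom\nu jn^{-j}\le e$. □

We shall need subspaces on which a matrix $A$ is small, or large, within a constant factor of the optimum. Randomized subspace iteration (cf. [12]) provides them. One applies $O(\log n)$ powers of $(\lambda^2+A^*A)^{-1}$, or of $A^*A$, to a Gaussian matrix. The cost is $O(n^3\log n)$ and the failure probability is at most $n^{-5}$.

## 3. Auxiliary results: descent by orthogonal steps

We maintain a unit vector $x$, a subspace $U\ni x$ with orthogonal complement $W$, and a division of the rows into *active* rows $F^{\rm a}$ and *reserved* rows $F^{\rm r}$. Initially $x$ is the first coordinate vector, $U=\mathbb Cx$, and $3m_0$ rows are reserved. For a unit vector $y\in U$, put $A_y=(F^{\rm a})'(y)|_W/\sqrt d$. There are two kinds of moves.

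* A *step* $z\in W\setminus\{0\}$ replaces $x$ by the normalization of $x+z/\sqrt d$, and $U$ by $U\oplus\mathbb Cz$.
* An *activation* with noise level $s$ records $o=F^{\rm r}(x)+sg$, where $g$ is a new standard Gaussian vector that is not recorded. We apply to the reserved rows a unitary matrix taking $o$ to $(|o|,0,\dots,0)$, and make the first of them active.

The history $\mathcal G$ consists of the restrictions of $F^{\rm a}$ and $(F^{\rm a})'$ to $U$, the vectors $o$, and the auxiliary random choices. Steps must be determined by the history. The order of the moves, the lengths of the steps and the noise levels will be deterministic. The initial vector and the normalized steps form an orthonormal basis of $U$, in which $x$ has deterministic coordinates.

**Lemma 3.1.** *The following assertions hold at every time.*

(a) *Given $\mathcal G$, the part of $F^{\rm a}$ of degree at least two in the $W$-variables is standard Gaussian. The reserved rows are independent of it and of each other, with density proportional to $e^{-\|\ell\|_*^2}$, where*
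$$\|\ell\|_*^2=\|\ell\|^2+\sum_i|\ell(x_i)|^2/s_i^2$$
*and $x_i,s_i$ are the points and noise levels of the past activations. The row added to $A_x$ by an activation is standard Gaussian.*

(b) *Let $y\in U$ be a unit vector and let $z\in W$, $|z|=\rho\le1$. Given $\mathcal G$,*
$$F^{\rm a}(y+z/\sqrt d)=F^{\rm a}(y)+A_yz+\sigma g,\qquad (F^{\rm a})'(y+z/\sqrt d)/\sqrt d=A_y+\tau G\ \text{ on }W\cap z^\perp,$$
*with independent standard Gaussian $g$ and $G$. Here $\sigma\le\rho^2$ and $\tau^2=(1+\rho^2/d)^{d-1}-1\in[\rho^2/2,2\rho^2]$.*

(c) *After enlarging the probability space, for every unit $y\in U$ with deterministic coordinates, $A_y$ is the restriction to $W$ of a standard Gaussian matrix with $n+1$ columns.*

**Proof.** The Weyl norm is unitarily invariant, and distinct monomials are orthogonal. Thus a step reveals some independent Gaussian coefficients and leaves the law of the others unchanged. An activation multiplies the density of $F^{\rm r}$ by $\exp(-|F^{\rm r}(x)-o|^2/s^2)$. After the rotation this factor splits over the rows, and it involves only their restrictions to $U$. Induction gives (a).

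As a function of $z\in W$, each row of the remainder in (b) has covariance $\kappa(\langle z,z'\rangle)$, where $\kappa(s)=(1+s/d)^d-1-s$. Hence $\sigma^2=\kappa(\rho^2)$ and $\tau^2=\kappa'(\rho^2)$, and the value at $z$ is uncorrelated with the derivatives orthogonal to $z$.

If $y$ has coordinates $(y_i)$, then $A_y=\sum_{|\alpha|=d-1}\binom{d-1}\alpha^{1/2}y^\alpha M_\alpha|_W$. When a row of a coefficient matrix $M_\alpha$ is revealed, it is, given the past, a standard Gaussian form on the current $W$. Complete it by an independent standard Gaussian form on the current $U$. The completed rows are independent and standard, and $\sum_\alpha\binom{d-1}\alpha|y^\alpha|^2=1$. This proves (c). □

Normalizing the new point multiplies the two formulas in (b) by $\theta=(1+\rho^2/d)^{-d/2}$ and $\theta'=(1+\rho^2/d)^{-(d-1)/2}$, respectively. Both factors lie in $[e^{-1/2},1]$. If $x'$ is reached from $x$ by steps $z_l$, their orthogonality gives
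$$\langle x',x\rangle=\prod_l(1+|z_l|^2/d)^{-1/2}.\tag{3.1}$$
Hence, for a reserved row $\ell$, the conditional variance of $\ell(x')-\ell(x)$ is at most $2-2\langle x',x\rangle^d\le\sum|z_l|^2$.

Fix a large constant $L$. For $i\ge0$ define $R_i,\rho_i,m_{(i)}$ by
$$R_i=2\sqrt n\,(1-L^{-3})^i=L^2\rho_i^2\sqrt{m_{(i)}},\qquad m_{(i)}=\max(m_0,n\rho_i^2).$$
The ratios $\rho_{i+1}/\rho_i$ lie in a fixed compact subinterval of $(0,1)$. Round $i$ begins with an activation of level $s_i=\rho_i\log n$ if $m_{(i)}\ge m_0\log^3n$, and with no activation otherwise. It then makes two steps of length $\rho_i$, followed by steps of lengths $2^{-p}\rho_i$ for $1\le p\le\lceil\log_2n\rceil$.

**Proposition 3.1.** *For every fixed $C_*$, the steps can be chosen so that, with probability at least $1-1/n$, after $O(\log n)$ rounds we reach a point $x_*$ with $|F^{\rm a}(x_*)|\le n^{-C_*}$. The cost is $(\mathcal L+n^3)(\log n)^{O(1)}$.*

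**Proof.** At all times $\dim U=O(\log^2n)$, and at least $2m_0$ rows are reserved. By Lemma 3.1(c), we may assume the conclusions of Lemma 2.2 for the completions of all the matrices $A_x$ encountered. Each further estimate below fails with probability at most $n^{-5}$. If a prescribed choice is impossible, we take any step of the prescribed length, so that the process is always defined.

We prove that $|F^{\rm a}(x)|\le R_i$ at the start of round $i$. This holds for $i=0$ by Gaussian concentration. Drop the index $i$ and put $f=F^{\rm a}(x)=|f|\hat f$, with $|\hat f|=1$. Write $A=A_x$ and $a=\rho^2\sqrt m$, so that $R=L^2a$.

Choose $S\subset W$ of dimension $\lceil m\rceil+2$ such that
$$|Az|\le C\rho\sqrt m\,|z|,\qquad\langle Az,\hat f\rangle=0\qquad(z\in S).\tag{3.2}$$
If $m=n\rho^2$, intersect a subspace from Lemma 2.2(i) with $W$ and a hyperplane. If $m=m_0$, take $S$ in $\ker A$.

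*First step.* Suppose that the round has an activation. By (3.1) and the preceding observation, each reserved row has variance $O(\rho^2\log^2n)$ at $x$, with a constant depending on $L$; this is also true for $i=0$. So the value $v$ of the new row satisfies
$$|v|=O(\rho\sqrt{m_0}\log n)\le\rho\sqrt m/2.$$
Its scaled gradient $\phi$ is independent of $S$ and has norm at least $\sqrt m/2$ on $S$. Choose $z_1\in S$ with $|z_1|=\rho$ and $\phi(z_1)=-v$, and extend $f,\hat f,A$ by a zero row. If there is no activation, put $\phi=0$ and take any $z_1\in S$ of length $\rho$.

After this step the residual is $\theta(f+Az_1+\sigma g_1)$. On $S'=S\cap z_1^\perp\cap\ker\phi$, the new Jacobian is $\theta'(A+\tau G)$.

*Second step.* Let $\chi=|P_{S'}G^*\hat f|$, which lies in $[\sqrt m/2,2\sqrt m]$, and take $z_2=-\rho P_{S'}G^*\hat f/\chi$. Then $Gz_2=-\rho\chi\hat f+\rho g_2$, where $g_2$ is standard Gaussian in $\hat f^\perp$. The new residual is $h+e$, where
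$$h=\theta^2(f+Az_1)+\theta\theta'(Az_2-\tau\rho\chi\hat f),\qquad e=\theta^2\sigma g_1+\theta\theta'\tau\rho g_2+\theta\sigma g_3.$$
The algorithm can compute both parts. The choice of $z_2$ uses only the row $\hat f^*G$, and the column $z_2$ is removed from $W$. Therefore, given $h$, $\hat f$ and the new matrix $A_x$, the vector $e$ is centered Gaussian with covariance at most $4\rho^4I$. By (3.2), for large $L$,
$$|\langle h,\hat f\rangle|\le R-ca,\qquad |P_{\hat f^\perp}h|\le Ca.\tag{3.3}$$
The constants here and in the rest of the proof do not depend on $L$.

*Corrections.* Put $\lambda=Lm/\sqrt n$. Before the $p$-th correction, the residual is $h+e$. Given the current matrix $A$, the vector $e$ is centered Gaussian with covariance at most $\kappa_p^2I$, where $\kappa_p=8\cdot4^{-p}\rho^2$. Let $Y=(AA^*+\lambda^2)^{-1}$. Lemma 2.2(ii) and interlacing give $\operatorname{tr}Y\le Cn/(Lm)$. Since $\|Y\|\le n/(Lm)^2$, Gaussian concentration gives $e^*Ye\le C\kappa_p^2n/(Lm)$.

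The vector $z=-A^*Ye$ satisfies $e+Az=\lambda^2Ye$ and
$$|z|\le C4^{-p}\rho/\sqrt L\le2^{-p}\rho,\qquad|\lambda^2Ye|\le C\kappa_p\sqrt{Lm},\qquad|\langle\lambda^2Ye,\hat f\rangle|\le\kappa_p\log n.$$
Add a vector of $\ker A$ to make its length exactly $2^{-p}\rho$, and take this step. With the factors $\theta,\sigma$ of this step, the new residual splits into $\theta(h+\lambda^2Ye)$ and $\theta\sigma g$. These are the new $h$ and $e$. The latter is independent of the new Jacobian, so the induction continues. After the last correction, $|e|\le\rho^2$.

Summing the changes in (3.3) and using $\log n=o(\sqrt m)$, we obtain
$$|F^{\rm a}(x)|^2\le(R-ca)^2+CLa^2\le(1-L^{-3})^2R^2$$
for sufficiently large $L$. This completes the induction. □

From now on $\mathcal G,U,W$ refer to the end of the descent. Put $t=\dim U=O(\log^2n)$, and let $k\in[2m_0,3m_0]$ be the number of reserved rows. Both numbers are deterministic. We work in the chart at $x_*$, identified with $\mathbb C^n$. The active system is denoted by $f:\mathbb C^n\to\mathbb C^\nu$, where $\nu=n-k$, and the reserved rows by $\ell_1,\dots,\ell_k$. Let $\delta_0$ be the last noise level used, so that $1\le n\delta_0^2\le Cm_0^2$. Put
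$$\delta(z)=(\delta_0^2+|z|^2)^{1/2}.$$

**Lemma 3.2.** *Given $\mathcal G$ and $f$, the reserved rows are independent centered Gaussian elements of $\mathcal H_d$, with covariance at most the identity. Each such row $\ell$ admits decompositions*
$$\ell(z)=\ell^\sharp(z)+c\delta_0g_0,\qquad\ell(z)=\ell^\flat(z)+\tfrac12\langle z,g\rangle,\tag{3.4}$$
*where $g_0\in\mathbb C$ and $g\in\mathbb C^n$ are standard Gaussian and independent of $\ell^\sharp$ and $\ell^\flat$, respectively. The algorithm can sample $g$. Moreover,*
$$c\,\delta(z)^2\le\operatorname{Var}\ell(z)\le C\delta(z)^2\qquad(|z|\le1).\tag{3.5}$$

**Proof.** The first assertion is Lemma 3.1(a). The constant $1$ corresponds to the form $\langle\cdot,x_*\rangle^d$, whose squared $*$-norm is at most $1+\sum s_i^{-2}\le C\delta_0^{-2}$. The function $\langle z,w\rangle$ corresponds to $\sqrt d\langle\cdot,w\rangle\langle\cdot,x_*\rangle^{d-1}$. This form has Weyl norm $|w|$, and by (3.1) its modulus at $x_i$ is at most $C\rho_i|w|$. Its squared $*$-norm is therefore at most $(1+C/\log n)|w|^2$.

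Now let $H$ be a linear contraction from a Hermitian space into $(\mathcal H_d,\|\cdot\|_*)$. Let $g$ be $H^*\ell$ plus an independent Gaussian vector of covariance $I-H^*H$. Then $g$ is standard and independent of $\ell-Hg$. This proves (3.4). In the second case, computing $H^*\ell$ requires only $\ell'(0)$ and the values $\ell(x_i)$.

The lower bound in (3.5) follows from (3.4). The upper bound follows from the last observation, (3.1) and (2.1). □

## 4. The Jacobian on the zero set of the active rows

Let $\Theta$ be as in Lemma 2.2, with $\nu=n-k$. We first find a zero of $f$ at which the Jacobian is not too small.

**Proposition 4.1.** *Let $C_*$ be sufficiently large. With probability $1-O(1/n)$, for any $Q\ge k$ one can compute a point $z^0$ with*
$$|z^0|\le\delta_0,\qquad|f(z^0)|\le2^{-Q},\qquad\det f'(z^0)f'(z^0)^*\ge\Theta n^{-Ct},$$
*at cost $(\mathcal L+n^3)(\log n+\log Q)^{O(1)}$.*

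**Proof.** Put $A=f'(0)|_W$ and $B=\frac12f''(0)$, and let $G$ be the Gaussian completion of $A$. By interlacing, we can find $W_2\subset W$ of dimension $\nu-t$ on which $|Az|\ge n^{-2}|z|$. Let $P$ be the projection onto $(AW_2)^\perp$, which has dimension $t$.

Since $\dim\ker A>t(t+1)$, we can successively choose orthonormal $w_0,\dots,w_t\in\ker A$ with $PB(w_i,w_l)=0$ for $l<i$. The choice of $w_i$ uses only the forms $PB(w_l,\cdot)$ with $l<i$. By Lemma 3.1(a), the vectors $g_i=PB(w_i,w_i)$ are therefore independent Gaussians of covariance $\frac{d-1}{2d}I$.

Solve $\sum c_i^2g_i=0$ with $\sum|c_i|^4=1$. Up to a phase, the vector $(c_i^2)$ is uniform on the sphere. With probability $1-O(1/n)$, all $|c_i|$ and the smallest singular value of $(g_1,\dots,g_t)$ are at least $1/n$. Then $w=\sum c_iw_i$ satisfies $PB(w,w)=0$, and $PB(w,\cdot)$ has an inverse of norm at most $n^2$ on $W_1=\operatorname{span}(w_1,\dots,w_t)$.

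The map
$$(y,v)\mapsto Ay+B(w+v,w+v),\qquad(y,v)\in W_2\times W_1,$$
thus has a zero $(y_0,0)$ with $|y_0|\le n^C$. Its derivative there is block triangular, with an inverse of norm at most $n^C$. By (2.2), on the unit ball around this zero the map differs from
$$\varepsilon^{-2}f\big(\varepsilon(w+v)+\varepsilon^2y\big)$$
by at most $n^C\varepsilon+\varepsilon^{-2}|f(0)|$. These exponents $C$ do not depend on $C_*$. Take $\varepsilon=n^{-C_*/3}$. For large $C_*$, Kantorovich's theorem applies to the second map at $(y_0,0)$. After $O(\log Q)$ Newton steps we obtain $z^0$ with $|z^0|\le n^{-5}$ and $|f(z^0)|\le2^{-Q}$, such that $f'(z^0)$ has a right inverse of norm at most $n^{C+C_*}$.

Number singular values decreasingly. For $i\le\nu-t$,
$$\sigma_i(f'(z^0))\ge\sigma_i(A)-n^{-3}\ge(1-1/n)\,\sigma_{i+t}(G).$$
The other $t$ singular values are at least an inverse power of $n$. Since $\|G\|\le n$, and $\det GG^*\ge\Theta n^{-C}$ with probability $1-1/n$ by (2.3), the last assertion follows. □

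The next result bounds the Jacobian from above at all nearby points of small residual. It will therefore apply however the later points are chosen. Put $\mathcal J(z)=\det(n^{-1}+f'(z)f'(z)^*)$.

**Proposition 4.2.** *Fix $n^{-1/2}\le r\le1/4$. With probability $1-O(1/n)$,*
$$\mathcal J(z)\le\Theta\exp\big(C(k\log n+nr^2)\big)\quad\text{whenever }|z|\le r\text{ and }|f(z)|\le n^{-7}.$$

**Proof.** Put $\vartheta=n^{-11}$ and
$$I=\int_{|z|\le2r}\mathcal J(z)^2(\pi\vartheta)^{-\nu}e^{-|f(z)|^2/\vartheta}\,dz.$$

*A pointwise bound in terms of $I$.* Assume (2.2), let $z$ be as in the statement, and put $q(h)=n^{10}|h|^2+|f'(z)h|^2/\vartheta$. The set $\{q\le2n\}$ carries at least half of the integral
$$\int e^{-q(h)}dh=(\pi n^{-10})^nn^{-\nu}/\mathcal J(z).$$
On this set $|f(z+h)-f'(z)h|\le n^{-6}$, so $|f(z+h)|^2/\vartheta\le q(h)+4$. Also $\|f'(z+h)-f'(z)\|\le n^{-2}$, so $\mathcal J(z+h)\ge\mathcal J(z)/2$. Hence
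$$I\ge c(\pi n^{-10})^k\mathcal J(z).\tag{4.1}$$

*The expectation of $I$.* Write $z=u+w$ with $u\in U\cap x_*^\perp$ and $w\in W$. Fix the coordinates of $u$. By Lemma 3.1 and homogeneity,
$$f(z)=f(u)+Bw+\sigma g,\qquad f'(z)=B+\tau G\ \text{ on }W\cap w^\perp.$$
Here $B=\alpha G_u|_W$, where $G_u$ is a standard Gaussian matrix with $n+1$ columns and $\alpha\ge1$. Given the history and $G_u$, the variables $g,G$ are independent and standard; we also complete $G$ to $n+1$ columns. The numbers $\sigma,\tau\le1$ depend only on $|u|$ and $|w|$, and $\alpha^2+\tau^2=(1+|z|^2/d)^{d-1}$.

The subspace $W\cap w^\perp$ has codimension $t$. Thus, on the event (2.2),
$$\mathcal J(z)\le n^{Ct}\det(n^{-1}+XX^*),\qquad X=\alpha G_u+\tau G.$$
The square of this determinant is plurisubharmonic in $X$, so its expectation over $G$ increases with $\tau$. Let $Z_u$ be this expectation when $|w|=2r$. By (2.3), $\|Z_u\|_{L^2}\le n^Ce^{16nr^2}\Theta^2$.

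Averaging over $g$ replaces $(\pi\vartheta)^{-\nu}e^{-|f(z)|^2/\vartheta}$ by
$$(\pi v)^{-\nu}e^{-|f(u)+Bw|^2/v},\qquad v=\vartheta+\sigma^2.$$
Divide the ball $|w|\le2r$ into at most $n^2$ shells on which $v$ varies by a factor at most $1+1/n$. On each shell, replacing $v$ by its maximum loses a factor at most $e$. For constant $v\ge\vartheta$, insert $1\le e^{4nr^2-n|w|^2}$ and integrate over $W$. The result is at most
$$\frac{e^{4nr^2}(\pi/n)^{\dim W-\nu}}{\det(nv+BB^*)}\le\frac{e^{4nr^2}(1+\|G_u\|^2/\vartheta)^t}{\det G_uG_u^*}.$$
Multiply by $Z_u$, apply Hölder's inequality and (2.3), and integrate over $u$. The expectation of $I$ on the event (2.2) is at most $n^{Ct}e^{20nr^2}\Theta$. Markov's inequality and (4.1) finish the proof. □

## 5. Random walks on the zero sets

For $0\le j\le k$ put
$$\Phi_j=(f,\ell_k,\dots,\ell_{j+1}),\qquad J_j=(\det\Phi_j'\Phi_j'^*)^{1/2}.$$
*Stage $j$* passes from an almost exact zero of $\Phi_j$ to one of $\Phi_{j-1}$.

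In this section we fix parameters with
$$\omega\ge k,\qquad\delta_0\le r\le n^{-1/4},\qquad\omega^{10}r/\delta_0\le Q\le n^{1/1000},$$
where $Q$ is an integer. Let $T\in[Q^{30},2Q^{30})$ be a power of two. We assume (2.2) for $\Phi_j$ and the conclusion of Proposition 4.2 for $r$. Probabilities in stage $j$ are conditional on $\Phi_j$ and on the previous stages, so $\ell=\ell_j$ has the law in Lemma 3.2. Outcomes that violate (2.2) for $\Phi_{j-1}$ are discarded; Lemma 2.1 accounts for all of them at once.

By Fischer's inequality, there is $K(r)=C(k\log n+nr^2)$ such that $J_*^2=\Theta e^{K(r)}$ satisfies
$$\det(n^{-1}+\Phi_j'\Phi_j'^*)\le e^{-2}J_*^2\quad\text{on }\ \mathcal Z=\{|z|\le r,\ |f(z)|\le n^{-7}\}.$$
Define $u_j=\log(J_*/J_j)$. On $\mathcal Z$ we have
$$u_j\ge1,\qquad\sigma_{\min}(\Phi_j')\ge n^{-1/2}e^{-u_j}.\tag{5.1}$$
Enlarging $C$, we also have $u_k(z^0)\le K(r)$. We call $z$ *admissible* if $|z|\le r/2$, $|\Phi_j(z)|\le2^{-Q/2}$ and $u_j(z)\le Q/10$.

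Every procedure in this section costs $(\mathcal L+n^3)Q^{O(1)}$.

**Lemma 5.1.** *Let $z$ be admissible, let $v\in\ker\Phi_j'(z)$ be a unit vector, and let $0<s\le r/Q^3$. Using only $\Phi_j$, one can compute one of the following.*

(I) *A polynomial map $\Gamma$ such that, for $|w|\le s$,*
$$|\Gamma(w)-z-wv|\le C|w|^2/s,\qquad J_{j-1}(\Gamma(w))\ge J_j(z)\big(|(\ell\circ\Gamma)'(w)|-n^22^{-Q/2}\big).$$

(II) *A point $y$ with $|y-z|\le CQ^2s$ and $J_j(y)\ge2J_j(z)$.*

*On the disk, or at $y$, the value of $\Phi_j$ differs from $\Phi_j(z)$ by at most $2^{-3Q/4}$. Replacing $v$ by $e^{i\theta}v$ does not change which alternative occurs, and replaces $\Gamma(w)$ by $\Gamma(e^{i\theta}w)$.*

**Proof.** Append to $\Phi_j$ the $j-1$ linear forms given by an orthonormal basis of $\ker\Phi_j'(z)\cap v^\perp$. Let $V$ be the vector of signed maximal minors of the resulting Jacobian, multiplied by the constant that makes $V(z)=v$. Then $\Phi_j'V=0$, and Fischer's inequality gives
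$$|V|\le J_j/J_j(z),\qquad|\ell'V|\le J_{j-1}/J_j(z).\tag{5.2}$$
In particular, $|V|\le e^{Q/10}$ on $\mathcal Z$.

Let $c_q(y)$ be the $q$-th Taylor coefficient of the integral curve of $V$ through $y$. These coefficients are computed by linear algebra over truncated power series. Put $S=8^{18}s$ and
$$\Gamma_y(w)=y+\sum_{q=1}^Qc_q(y)w^q,\qquad\varrho(y)=\max\{\varrho\le S:|c_q(y)|\varrho^q\le S\text{ for }1\le q\le Q\}.$$
Suppose that $y\in\mathcal Z$ and $|y|\le r-S$. Since $f$ is constant along the integral curve, the curve exists and stays within distance $S$ of $y$ for complex times of modulus less than $Se^{-Q/10}$. Hence
$$|c_q(y)|\le S(e^{Q/10}/S)^q,\qquad\varrho(y)\ge Se^{-Q/10}.\tag{5.3}$$
For $|w|\le\varrho(y)/2$ we have $|\Gamma_y(w)-y|\le S$. The function $\Phi_j\circ\Gamma_y-\Phi_j(y)$ vanishes to order $Q+1$ at $0$. By Schwarz's lemma,
$$|\Phi_j(\Gamma_y(w))-\Phi_j(y)|\le2n^22^{-Q}\qquad(|w|\le\varrho(y)/4).\tag{5.4}$$

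If $\varrho(z)\ge8s$, take $\Gamma=\Gamma_z$. The function $V\circ\Gamma-\Gamma'$ vanishes to order $Q$ and is bounded by $e^{Q/10}+C$ on $|w|\le2s$. It is therefore at most $2^{-Q/2}$ on $|w|\le s$. The bounds on the coefficients and (5.2) give (I).

Otherwise, start from $y=z$ and repeat the following. Put $\varrho=\varrho(y)<8s$ and choose $q$ with $|c_q(y)|\varrho^q=S$. If $q=1$, then $|V(y)|\ge2$ and we stop. For $1\le q'<q$, consider
$$\varphi(w)=\varrho^{q'}c_{q'}(\Gamma_y(\varrho w)).$$
By the group law of the flow, its Taylor coefficient of order $q-q'$ has norm $\binom q{q'}S$. By (5.3) and (5.4), $|\varphi|\le Se^{Q^2/10}$ on $|w|\le1/4$. So the discrete Cauchy formula with $Q^2$ equally spaced nodes on $|w|=1/8$ recovers this coefficient with error at most $S/2$. At one of the nodes,
$$|\varphi(w)|\ge8^{q'-q}\Big(\tbinom q{q'}-\tfrac12\Big)S.$$
Move $y$ to the corresponding point $\Gamma_y(\varrho w)$, with the following choice of $q'$.

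* If $q\le16$, take $q'=1$. At the new point $|V|\ge8^{-16}S/\varrho\ge2$, and we stop.
* If $q\ge17$, take $q'=q-1$. Then $|\varphi(w)|\ge2S$, so the new $\varrho(y)$ is at most $2^{-1/Q}\varrho$.

By (5.3), there are at most $Q^2$ moves. Each has length at most $S$ and obeys (5.4), so all the points used stay in the required region. At the end, (5.2) gives (II). Finally, replacing $v$ by $e^{i\theta}v$ multiplies $c_q$ by $e^{iq\theta}$. □

**Searching a disk.** All our disks will have $s\ge1/n$. Suppose that $\ell\circ\Gamma$ has a zero with $|w|\le s/4$ at which its derivative has modulus at least $n^{-2}$. Truncate its Taylor series at order $O(\log n)$, approximate the roots of this polynomial to precision $n^{-C}$ in polylogarithmically many operations [17], and refine them by Newton's method. This finds $w$ with $|w|\le s/2$, $|\ell(\Gamma(w))|\le2^{-Q}$ and $|(\ell\circ\Gamma)'(w)|\ge n^{-2}/2$. For any such $w$, the point $z^+=\Gamma(w)$ satisfies
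$$u_{j-1}(z^+)\le u_j(z)+3\log n.\tag{5.5}$$

**The walk of scale $a\le r$.** Put $\rho=a/\sqrt T$ and $s=Q\rho$. At $z_i$, take a standard Gaussian vector $\gamma_i\in\ker\Phi_j'(z_i)$ and put $w_i=\rho|\gamma_i|/\sqrt j$. Apply Lemma 5.1 with $v=\gamma_i/|\gamma_i|$. In case (I), put $z_{i+1}=\Gamma(w_i)$. In case (II), put $z_{i+1}=y$ and call the step a *jump*.

The walk halts if $z_i$ is not admissible or if $w_i>s/4$; the latter has probability at most $e^{-Q}$. After halting, $z_i$ stays fixed and the $\gamma_i$ are drawn in a fixed subspace of dimension $j$. Put
$$M_i=z_0+\frac\rho{\sqrt j}\sum_{l<i}\gamma_l.$$
Our walks have at most $3T$ steps. Starting from a residual at most $2^{-Q}$, the residual therefore stays below $2^{-Q/2}$ through all stages, and never causes a halt.

**Lemma 5.2.** *The walk has the following properties.*

(a) *If $B_i$ is the number of jumps before time $i$, then $u_j(z_i)+B_i\log2$ is a nonnegative supermartingale.*

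(b) *Until halting, $z_i=M_i+E_i+E_i'$. Here $E_i$ is a martingale whose increments have mean square at most $C\rho^2/Q^2$, and $E_i'$ changes only at jumps, by at most $CQ^3\rho$.*

(c) *Let $m$ be the sum of $p$ consecutive vectors $\gamma_i$, divided by $\sqrt p$. Let $P$ be an orthogonal projection determined before the first of them. Conditionally on that past,*
$$\mathbb Ee^{\lambda|m|^2}\le(1-\lambda)^{-j}\quad(-\infty<\lambda<1),\qquad\mathbb Ee^{|Pm|^2/2}\le2^{\operatorname{rank}P}.$$

**Proof.** Condition on $\gamma_i$ up to its phase. In case (I), $z_{i+1}$ is the image under $\Gamma$ of a uniform point on a circle. Since $\log J_j$ is plurisubharmonic, (a) follows. The mean value property of $\Gamma$ and Lemma 5.1 give (b).

For a standard Gaussian $\gamma$ in any $j$-dimensional subspace, direct integration gives
$$\mathbb Ee^{\lambda|y+\gamma/\sqrt p|^2}\le(1-\lambda/p)^{-j}\exp\frac{\lambda|y|^2}{1-\lambda/p}.$$
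Iterating backwards proves the first bound in (c). For the second, add to each $P\gamma_i$ a conditionally independent Gaussian that makes it standard in the range of $P$, and apply Jensen's inequality. □

When $j$ is large, we correlate the increments with the unused gradient of $\ell$. The walk keeps its law, but it ends close to a zero of $\ell$.

**Proposition 5.1.** *There is a constant $C_0$ with the following property. Suppose that $j\ge C_0\log Q$, $\delta(z_0)\le r/\omega^3$ and $u_j(z_0)\le Q/\omega^4$. Then stage $j$ can be performed with failure probability $O(\omega^{-3})$, and its output $z^+$ satisfies*
$$\mathbb E[\delta(z^+);\text{success}]\le(1+C/j)\,\delta(z_0),\qquad\mathbb E[u_{j-1}(z^+);\text{success}]\le u_j(z_0)+3\log n.$$

**Proof.** *Construction.* Let $\mathcal F$ record the walk, its schedule, and the values of $\ell$ read so far. Let $\Pi$ be the projection onto the orthogonal complement of the points at which $\ell$ has been read. We maintain that, given $\mathcal F$, the row $\ell$ is Gaussian and
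$$\ell(z)=\ell^\flat(z)+\sqrt b\,\langle\Pi z,g\rangle,\tag{5.6}$$
where $g$ is standard and independent of $\ell^\flat$. The algorithm stores $g$, but $g$ is not part of $\mathcal F$. Initially $b=1/4$, by (3.4).

To read a value of $\ell$, first update $\Pi$. Absorb the removed component of $g$ into $\ell^\flat$, and redraw this component of $g$. The value to be read is then independent of $g$, so (5.6) persists.

Read $v_0=\ell(z_0)$ and run a walk of scale
$$a=10\sqrt{(|v_0|^2+\delta(z_0)^2)/j},$$
declaring failure if $a>r/\omega$. Write $T=2^{R-1}$, and divide the walk into $R$ blocks. The first length $n_1$ is uniform on $\{T+1,\dots,2T\}$, and $n_q=2^{R-q}$ for $q\ge2$. Put $a_q=\rho\sqrt{n_q}$. At the end of block $q$ we read the value $v_q$ of $\ell$.

At the start of block $q$, put
$$\alpha_q=-\frac{v_{q-1}}{a_q\sqrt j}.$$
If $b-|\alpha_q|^2<1/8$, declare failure and continue with $\alpha_q=0$. Sample standard independent Gaussians $\zeta_1,\dots,\zeta_{n_q},g'$ from their conditional law given
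$$\sqrt b\,g=\bar\alpha_qn_q^{-1/2}\sum_i\zeta_i+\sqrt{b-|\alpha_q|^2}\,g'.$$
Given $\mathcal F$ alone, they are independent and standard. Use the projections of the $\zeta_i$ onto the successive kernels as the increments $\gamma_i$. After the block, absorb the $\zeta_i$ into $\ell^\flat$, and replace $(b,g)$ by $(b-|\alpha_q|^2,g')$.

Given $v_0$, the walk has exactly the law in Lemma 5.2. If it is continued to $3T$ steps with fresh increments, it is independent of $n_1$. The algorithm draws one fresh increment after the last block and searches its disk.

*Estimates for the walk.* Let $m_q$ be the normalized sum of the $\gamma_i$ in block $q$, and let $\Delta_q$ be the displacement in that block. We claim that, outside probability $O(\omega^{-3})$, the walk does not halt, the last increment gives a disk, and for all $q$
$$\Big|\Delta_q-\frac{a_q}{\sqrt j}m_q\Big|\le\frac{a_q}j,\qquad0.9j\le|\Pi m_q|^2\le|m_q|^2\le1.1j.\tag{5.7}$$
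Since $\mathbb Ea^2\le C\delta(z_0)^2/j$, Lemma 5.2(a),(b) and maximal inequalities exclude halting and the event $a>r/\omega$. The second part of (5.7) follows from Lemma 5.2(c), because $I-\Pi$ has rank at most $R+1$ and $j\ge C_0\log Q$.

For the first part, Chebyshev's inequality controls $E_i$. The expected number of jumps is at most $Q$, so there are at most $Q^2$ jumps outside probability $1/Q$. Their total effect $CQ^5\rho$ is negligible in blocks with $n_q\ge\sqrt T$. The remaining blocks and the last increment occupy a window of at most $3\sqrt T$ steps. Its position is uniform among $T$ possibilities and independent of the walk. It contains a jump with probability at most $3Q/\sqrt T$. This proves the claim.

*The conditional mean of $\ell$.* Let $\mu,\Sigma$ be the conditional mean and covariance of $\ell$ in $\mathcal H_d$, initially $0$ and $\Sigma_0\le I$. Reading a value lowers $\operatorname{tr}\Sigma$ by at most one. Revealing an increment in block $q$ lowers it by at most $j|\alpha_q|^2/n_q$. Thus always $\operatorname{tr}(\Sigma_0-\Sigma)\le j$, and
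$$\frac{\mathbb E[e^{\|\ell\|^2/2}\mid\mathcal F]}{\mathbb Ee^{\|\ell\|^2/2}}\ge\frac{\det(I-\Sigma_0/2)}{\det(I-\Sigma/2)}\,e^{\|\mu\|^2/2}\ge e^{\|\mu\|^2/2-j}.$$
The left side is a martingale of mean one. Hence $\|\mu\|^2\le4j$ at all times, outside probability $e^{-j}$.

*Decay of the values.* Suppose that block $q$ starts at $z$ with conditional mean $\mu$. Its increments change the mean to $\mu+\alpha_q\langle\Pi\,\cdot,m_q\rangle$. Therefore
$$v_q=v_{q-1}+\mu(z+\Delta_q)-\mu(z)+\alpha_q\langle\Pi\Delta_q,m_q\rangle+a_qX_q,$$
where, by (2.1), $X_q$ is conditionally centered Gaussian with variance at most $C|\Delta_q|^2/a_q^2$. Put $X_q'=\mu'(z)m_q/\sqrt j$. By (2.1), (5.7) and $\sqrt j\,a_q\le1$,
$$|v_q|\le\tfrac1{10}|v_{q-1}|+a_q\big(C+|X_q|+|X_q'|\big).$$
Replace $X_q$ by zero if $|\Delta_q|>2a_q$, and $X_q'$ by zero if $\|\mu\|^2>4j$. Then each of these variables satisfies $\mathbb Ee^{c|X|^2}\le2$ conditionally on its past; for $X_q'$ this is Lemma 5.2(c). Hence the sum of their squared moduli is at most $CR$, outside probability $\omega^{-3}$.

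Put $y_q=|v_{q-1}|/a_q$ for $1\le q\le R+1$, with $a_{R+1}=\rho$. Then $y_1\le\sqrt j/10$ and
$$y_{q+1}\le y_q/5+2\big(C+|X_q|+|X'_q|\big).$$
By induction on the number of blocks, for large $C_0$,
$$\Big(\sum_qy_q^2\Big)^{1/2}\le\tfrac54\big(\sqrt j/10+C\sqrt R\big)\le\sqrt{j/8}.$$
As $|\alpha_q|^2=y_q^2/j$, the number $b$ never falls below $1/8$. Also $|v_R|\le\sqrt j\rho\le\omega\rho$.

*The last disk.* Put $\varphi=\ell\circ\Gamma$. By Lemma 5.2(c), its direction $v$ satisfies $|\Pi v|\ge1/2$ outside probability $O(\omega^{-3})$. By (5.6), $\varphi'(0)$ then has conditional variance at least $1/32$. By (2.1), the expected mean square of $\varphi-\varphi(0)$ on $|w|=s$ is at most $Cjs^2$. Thus, outside probability $O(\omega^{-3})$,
$$|\varphi'(0)|\ge\omega^{-2},\qquad|\varphi(w)-\varphi(0)-\varphi'(0)w|\le2\omega^2|w|^2/s\quad(|w|\le s/2).$$
Since $s\ge\omega^{10}\rho$, Rouché's theorem gives a zero in $|w|\le2\omega^3\rho$. At this zero $|\varphi'|\ge\omega^{-2}/2$, so the search succeeds.

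The bound for $u_{j-1}$ follows from (5.5) and Lemma 5.2(a). On success, $z^+$ is within $Ca/j$ of the final value $M$ of the martingale $M_i$. Moreover,
$$\mathbb E\delta(M)^2\le\delta(z_0)^2+3\mathbb Ea^2\le(1+C/j)\,\delta(z_0)^2.$$
This gives the bound for $\delta(z^+)$. □

Only $O(\log Q)$ stages remain, and we can afford to lose a constant factor in each of them.

**Proposition 5.2.** *Let $j\ge1$, $u_j(z_0)\le Q/100$, $\lambda\ge64$ and $a=\lambda\delta(z_0)\le r/100$. There is a procedure for stage $j$ whose output, on success, satisfies*
$$\delta(z^+)\le12\lambda\,\delta(z_0),\qquad u_{j-1}(z^+)\le10u_j(z_0)+3\log n.$$
*Its failure probability is at most $C\lambda^{-1/4}$ if $j\ge2$, and at most $C(\delta(z_0)/\delta_0)^{1/2}\lambda^{-1/4}$ if $j=1$.*

**Proof.** Run $T^2Q^3$ independent walks from $z_0$, all independent of $\ell$, each of scale $a$ and with $T$ steps. Halt a walk also when $u_j>10u_j(z_0)$ or $|z_i-z_0|>10a$. Search all the disks. The bounds on the output follow from these rules and (5.5).

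Let $X$ be the endpoint of one walk, and let $\mathbb E_{\rm w}$ denote expectation over this walk. By Lemma 5.2, outside probability $O(\omega^{-3})$ we have $|z_i-M_i|\le\delta_0$ until halting. The two additional rules halt the walk with probabilities at most $1/10$ and $1/50$. By Lemma 5.2(c), the event $|M_T-z_0|<a/10$ has probability at most $e/101$. Hence $|X|\ge a/20$ with probability at least $1/2$.

For $j\ge2$, the function $\delta^{-2}$ is superharmonic on every affine subspace of complex dimension $j$. So $\delta(M_i)^{-2}$ is a supermartingale. It follows that the negative part of $\log(\delta(X)/\delta(z_0))$ has bounded mean; on the exceptional event it is at most $\log n$. Thus
$$\gamma:=\mathbb E_{\rm w}\log\frac{\delta(X)}{\delta(z_0)}\ge\tfrac12\log\lambda-C.$$
For $j=1$, the same bound holds after subtracting $\log(\delta(z_0)/\delta_0)$, because $\delta(X)\ge\delta_0$.

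Put $G(\ell)=\mathbb E_{\rm w}\log|\ell(X)|-\log|\ell(z_0)|$. By Jensen's inequality,
$$e^{-G(\ell)}\le e^{-\gamma}\,\frac{|\ell(z_0)|}{\delta(z_0)}\;\mathbb E_{\rm w}\frac{\delta(X)}{|\ell(X)|}.$$
By (3.5), each of the last two factors has bounded expectation over $\ell$. Hence $G(\ell)\ge2$ outside probability $Ce^{-\gamma/2}$.

By (2.1), (3.5) and Hölder's inequality,
$$\mathbb E\big|\log|\ell(y)|-\log|\ell(z)|\big|\le C|y-z|/\delta_0.$$
The expected total length of the jumps is at most $CQ^4\rho\le\delta_0/Q$. Their contribution to $G(\ell)$ is therefore at most one, outside probability $C/Q$.

A disk step contributes the quantity $N_i$, defined as the mean of $\log|\ell\circ\Gamma|$ on $|w|=w_i$ minus its value at $0$. Put $N_i=0$ for the other steps. By Jensen's formula, $N_i=0$ unless $\ell\circ\Gamma$ has a zero in $|w|\le s/4$. By (3.5), $\mathbb EN_i^2\le C\log^2n$. Thus, outside the exceptional sets above and one more of probability $C/Q$,
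$$\mathbb E_{\rm w}\sum_iN_i\ge1,\qquad\mathbb E_{\rm w}\sum_iN_i^2\le TQ^2.$$
By the Cauchy–Schwarz inequality, a walk then meets a disk with such a zero with probability at least $T^{-2}Q^{-2}$. One of our walks does so, outside probability $e^{-Q}$.

It remains to exclude degenerate zeros. On a given disk, the image under $\ell^\sharp\circ\Gamma$ of the set $\{|(\ell\circ\Gamma)'|<n^{-2}\}$ has area at most $\pi s^2n^{-4}$. By the independent constant in (3.4), this set contains a zero of $\ell\circ\Gamma$ with probability at most $Cn^{-4}$. There are at most $n$ disks. Since $\lambda\le Q$, all the exceptional probabilities are absorbed in the stated bounds. □

## 6. The main theorem and an application to Smale's 17th problem

**Theorem 6.1.** *There are absolute constants $n_0,c,C>0$ and a randomized algorithm with the following property. Let $n\ge n_0$, $2\le d\le2^n$ and $n^{-c}\le\eta\le1/2$. Let $F$ consist of $n$ independent standard Gaussian forms in $\mathcal H_d$. The algorithm uses at most*
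$$(\mathcal L+n^3)\Big(\frac{\log n}\eta\Big)^C$$
*operations. With probability at least $1-\eta$ over $F$ and its own random choices, it returns a Kantorovich point of the section defined by $F$.*

**Proof.** Put $\omega=\lceil3m_0/\eta\rceil$. Run the algorithms of Propositions 3.1 and 4.1. We then use Section 5 with two successive pairs of parameters $(r_1,Q_1)$ and $(r_2,Q_2)$. Each $r_i/\delta_0$ and each $Q_i$ will be a fixed power of $\omega$. The restrictions of Section 5 therefore hold if $c$ is small. We assume Proposition 4.2 for both radii.

*Stages of large dimension.* Take $r_1=\omega^{C_1}\delta_0$ with $C_1$ large, and then take
$$Q_1\ge\omega^{10}\big(r_1/\delta_0+K(r_1)\big).$$
Put $j_0=\lceil C_0\log Q_1\rceil=O(\log\omega)$; note that $j_0<k$. Apply Proposition 5.1 for $j=k,\dots,j_0+1$.

Use its two expectation bounds and the maximal inequality for nonnegative supermartingales, stopping if a stage fails or a hypothesis is violated. Outside probability $2/\omega$, all the points obtained satisfy
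$$\delta\le2\omega k^C\delta_0,\qquad u_j\le\omega\big(K(r_1)+3k\log n\big).$$
These bounds imply the hypotheses of the next stage. The failure probabilities of the stages add up to $O(k\omega^{-3})$.

At the resulting point the residual is at most $2^{-Q_1/2}$, and by (5.1) the Jacobian has a right inverse of norm at most $\sqrt n\,e^{Q_1/100}$. By (2.2) and Kantorovich's theorem, Newton's method on the row space converges quadratically. In $O(\log Q_2)$ steps it reduces the residual to $2^{-Q_2}$, while changing $\delta$ and $J_{j_0}$ by factors at most two.

*Stages of small dimension.* For $j=j_0,\dots,1$, apply Proposition 5.2 with $\lambda=64,128,\dots$ until it succeeds or the allowed range ends. Let $\lambda_j$ be the successful value, or the first value beyond that range.

For $j\ge2$, conditionally on the previous stages, $\mathbb P(\lambda_j>\lambda)\le C\lambda^{-1/4}$. Hence $\mathbb E\lambda_j^{1/8}\le C$, with constants independent of $r_2$ and $Q_2$. Outside probability $1/\omega$,
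$$\prod_{j=2}^{j_0}12\lambda_j\le(\omega C^{j_0})^8=\omega^{O(1)}.$$
For $j=1$, a value $\lambda=O\big(\omega^4(\delta/\delta_0)^2\big)$ suffices outside probability $1/\omega$. We can therefore fix $r_2=\omega^{C_2}\delta_0\ge r_1$ so large that all these values are in the allowed range.

Changing the radius increases $u_j$ by at most $K(r_2)$. Afterwards,
$$u_j\le10^{j_0}\big(Q_1+K(r_2)+3\log n\big)=\omega^{O(1)}.$$
Choose $Q_2$ larger than $100$ times this bound and larger than $\omega^{10}r_2/\delta_0$. These choices are not circular, because $j_0$ was fixed in terms of $Q_1$.

*The output.* With probability at least $1-C/\omega\ge1-\eta$, we obtain $z$ with
$$|z|\le1,\qquad|\Phi_0(z)|\le2^{-Q_2/2},\qquad\|\Phi_0'(z)^{-1}\|\le\sqrt n\,e^{Q_2/100}.$$
Return $p=[x_*+z/\sqrt d]$. The system $\Phi_0$ represents $\xi$ up to a unitary change of rows. On $|z|\le1$, the Riemannian and fibre metrics are within constant factors of the Euclidean ones, and the connection form is bounded. Thus $\mathrm D\xi(p)$ is represented by $\Phi_0'(z)+O(|\Phi_0(z)|)$, and
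$$\hat K\,\|\mathrm D\xi(p)^{-1}\|\,\|\mathrm D\xi(p)^{-1}\xi(p)\|\le Cn^3e^{Q_2/50}2^{-Q_2/2}<\tfrac14.$$
The total cost is $(\mathcal L+n^3)\,\omega^{O(1)}$. □

**Corollary 6.1.** *Let $n\ge n_0$ and $2\le d\le2^n$, and let the Gaussian system $F$ be given by its $N=n\binom{n+d}d$ coefficients. With probability at least $1-1/\log n$, a Kantorovich point is found in $N(\log n)^{O(1)}$ operations. It is also an approximate zero in Smale's sense in the affine chart computed by the algorithm.*

**Proof.** Horner's scheme and reverse differentiation [2], applied to each row, give $\mathcal L=O(N)$. Since $d\ge2$, we have $n^3\le2N$. Apply Theorem 6.1 with $\eta=1/\log n$.

At the output, $|z|\le1/2$. By (2.2) and Cauchy's estimates, Smale's invariant $\gamma$ for $\Phi_0$ is at most $Cn^2\|\Phi_0'(z)^{-1}\|$. The final bounds in the proof of Theorem 6.1 then give $\alpha=o(1)$. Smale's theorem [18], that a point with $\alpha<0.13$ is an approximate zero, completes the proof. □

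**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, a Kantorovich point is found with probability at least $1-\eta$ from $d(\log n/\eta)^{O(1)}$ evaluations of $(F,F')$ at complex points.*

**Proof.** An evaluation on a power series truncated at order $Q$ can be recovered by interpolation from $dQ+1$ evaluations at points. □

## 7. Concluding remark

For Gaussian systems of equal degrees $2\le d\le2^n$, a point satisfying the criterion of [15] costs only polylogarithmically more than one Newton step, with high probability. Theorem 6.1 does not give a near-linear bound for the *expected* time of an algorithm that always succeeds, because its cost grows like a power of $1/\eta$. Equality of the degrees is used in the rotations of the rows and in the common length scale of Section 3. The exponent $C$ is large and the arithmetic is exact, so we make no claim of practical efficiency.
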